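\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\renewcommand{\P}{\operatorname{\mathbf{P}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ball}{\mathsf{B}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Mini}{\mathcal{M}}
\newcommand{\Ratio}{\mathfrak{C}}
\newcommand{\tstar}{\theta^\star}
\newcommand{\mle}{\widehat{\theta}}
\DeclareMathOperator{\sign}{sign}

\title{\Large\bfseries Mean estimation over $\ell_p$ balls:\\
A short proof of when the MLE is optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aolaritei, Jordan, Pathak and Ulichney showed that the maximum likelihood estimator (MLE) of a Gaussian mean in an $\ell_p$ ball of $\R^d$ is minimax rate-optimal if $p\le 1+1/(1+\log d)$ or $p\ge2$, and is suboptimal at moderate noise levels for the indices in between. We give a short, elementary proof of both theorems, including the minimax bounds on which they rest. One scalar inequality replaces the local Gaussian width estimates, for convex and non-convex balls alike. Suboptimality follows by inspecting a single coordinate of the MLE, found by counting. The same proof determines the worst-case risk of the MLE up to universal constants for every norm index, dimension and noise level.
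\end{abstract}

\section{Introduction}

This paper concerns the Gaussian sequence model, in which we observe
\begin{equation}\label{eq:model}
Y=\tstar+Z,\qquad\text{where}\quad \tstar\in\Theta\quad\text{and}\quad Z\sim\mathsf{N}(0,\sigma^2I_d).
\end{equation}
For $p\in(0,\infty]$, the parameter set $\Theta$ is the ball $\Ball_p^d=\{\theta\in\R^d:\|\theta\|_p\le1\}$. For $p=0$, it is the set $\Ball_0^d(s)$ of vectors with at most $s$ nonzero entries, where $s\in\{1,\dots,d\}$. The maximum likelihood estimator (MLE) $\mle$ is a point of $\Theta$ nearest to $Y$ in the Euclidean norm, with ties broken measurably.

\subsection{The dichotomy for the MLE}

The worst-case risk of the MLE, the minimax risk, and their \emph{competitive ratio} are
\[
\Risk=\sup_{\tstar\in\Theta}\E\|\mle-\tstar\|_2^2,\qquad
\Mini=\inf_{T}\sup_{\tstar\in\Theta}\E\|T(Y)-\tstar\|_2^2,\qquad
\Ratio=\frac{\Risk}{\Mini}\ge1,
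\]
where $T$ ranges over all estimators. Donoho and Johnstone~\cite{DJ} found that linear estimators attain the order of $\Mini$ when $p\ge2$, but can fall far short when $p<2$. The MLE is nonlinear, so their result leaves its optimality undecided.

Aolaritei, Jordan, Pathak and Ulichney~\cite{AJPU} showed that the answer changes twice as $p$ grows. The ratio $\Ratio$ is bounded for $p$ up to
\[
\underline p(d)=1+\frac{1}{1+\log d},
\]
and again for $p\ge2$. For each fixed $p\in(1,2)$, it diverges at essentially the same noise levels at which linear estimators fail.

\subsection{Overview of our results}

We reprove the two main theorems of~\cite{AJPU} in full. The proof has three parts, each under a page long.
\begin{enumerate}[label=(\roman*)]
\item The minimax risk is bounded from below by comparing two means that differ in one coordinate.
\item The risk of the MLE is bounded from above by truncating the noise and applying the inequality $u-u^2\le u^\alpha$, valid for $u\ge0$ and $\alpha\in[0,1]$, to each coordinate.
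\item The risk of the MLE is bounded from below by finding one coordinate at which the observation is large and the MLE is small.
\end{enumerate}
Beyond one-dimensional Gaussian integrals, we use only Lagrange multipliers and the inequalities of H\"older and Chebyshev. In particular, we do not assume the classical minimax rates. Part~(iii) keeps the hard instances and the Lagrangian strategy of~\cite{AJPU}; Section~\ref{sec:prior} says what is borrowed and what is removed. The resulting bounds match uniformly in $p$, so they also give a necessary and sufficient condition for suboptimality (Corollary~\ref{cor:ratio}).

\subsection{Organization and notation}

\paragraph{Organization:} Section~\ref{sec:main} states the theorems and the three propositions behind them. Section~\ref{sec:discussion} treats extensions and earlier work. All proofs are in Section~\ref{sec:proofs}.

\paragraph{Notation:} The symbols $\lesssim$ and $\asymp$ hide universal constants only. For sequences indexed by $d$, we write $a\gg b$ or $b\ll a$ if $a/b\to\infty$. We put $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. For $p\in(1,2)$, the conjugate index is $q=p/(p-1)>2$. The indicator vector of $S\subset\{1,\dots,d\}$ is $\one_S$, and $g$ is a standard normal variable. We use the convention $0^0=0$, so that $\sum_i|x_i|^0$ counts the nonzero entries of $x$.

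\section{Main results}\label{sec:main}

\subsection{Optimality and suboptimality of the maximum likelihood estimator}

The following are Theorems 1 and 2 of~\cite{AJPU}.

\begin{theorem}[When the MLE is optimal]\label{thm:opt}
We have $\Ratio\asymp1$ in each of the following cases, for every $d\ge1$:
\begin{enumerate}[label=(\roman*)]
\item $p\in[2,\infty]$ and $\sigma>0$;
\item $p\in(0,\underline p(d)]$ and $\sigma>0$;
\item $p\in(\underline p(d),2)$, and either $\sigma\le d^{-1/p}$ or $\sigma\ge(1+\log d)^{-1/2}$;
\item $p=0$, $s\in\{1,\dots,d\}$ and $\sigma>0$.
\end{enumerate}
\end{theorem}
\noindent The proof is in Section~\ref{sec:proof-opt}.

\begin{theorem}[When the MLE is suboptimal]\label{thm:subopt}
Let $d\to\infty$, and let $\sigma=\sigma(d)$ satisfy $\sigma^2\log d\ll1$. Then $\Ratio\to\infty$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $p\in(1,2)$ is fixed and $\sigma^pd\gg1$;
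\item $p=p(d)$ satisfies $p\ge\underline p(d)$ for large $d$ and $\limsup p<2$, and $\sigma^pd\gg d^{2-p}(1-\frac1p)^{p/2}$.
\end{enumerate}
\end{theorem}
\noindent The proof is in Section~\ref{sec:proof-subopt}. In case~(ii), the statement in~\cite{AJPU} also asks that $p(d)$ be separated from $\underline p(d)$. We do not need this.

\subsection{A closer look at moderate noise}\label{sec:moderate}

For $p\in(0,2)$, call the noise \emph{moderate} if $d^{-1/p}\le\sigma\le(1+\log d)^{-1/2}$. The function $s\mapsto s^{2/p}\log(\e d/s)$ increases on $[1,d]$ from $1+\log d$ to $d^{2/p}$. At moderate noise it therefore takes the value $\sigma^{-2}$ at a unique real number $s\in[1,d]$, the \emph{effective sparsity}. For $p=0$, we call every noise level moderate, and $s$ is the given sparsity. In both cases, set
\[
L=\log(\e d/s)\ge1\qquad\text{and}\qquad t=\sigma\sqrt L .
\]
By the choice of $s$,
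\begin{equation}\label{eq:st}
t=s^{-1/p}\quad\text{if }p\in(0,2),\qquad\text{and}\qquad
st^2=s^{1-2/p}=t\,s^{1/q}\quad\text{if }p\in(1,2).
\end{equation}
The minimax rate will be $st^2$, the squared norm of $s$ spikes of height $t$.

\begin{proposition}[Lower bound for all estimators]\label{prop:minimax}
Let $s\in[1,d]$ and $a>0$ be any real numbers with $a^2\le\sigma^2\log(\e d/s)$. If $\Theta$ contains $a\one_S$ whenever $|S|\le s$, then $\Mini\ge sa^2/15$.
\end{proposition}
\noindent The proof is in Section~\ref{sec:proof-minimax}. At moderate noise we may take $a=t$, which gives
\begin{equation}\label{eq:minimax-lower}
\Mini\ge st^2/15 .
\end{equation}

For $p\in(1,2)$, the risk of the MLE is governed by a different quantity,
\[
\rho=\sigma d^{1/q}\sqrt{q\wedge L}.
\]

\begin{proposition}[Upper bounds]\label{prop:upper}
Suppose that the noise is moderate.
\begin{enumerate}[label=(\roman*)]
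\item If $p\in[0,1]$, then $\Risk\le136\,st^2$.
\item If $p\in(1,2)$, then $\Risk\le24\,(1\wedge\rho)$ and $\Mini\le12\,st^2$.
\end{enumerate}
\end{proposition}
\noindent The proof is in Section~\ref{sec:proof-upper}.

\begin{proposition}[Lower bound for the MLE]\label{prop:lower}
If $p\in(1,2)$ and the noise is moderate, then $\Risk\ge(1\wedge\rho)/672$.
\end{proposition}
\noindent The proof is in Section~\ref{sec:proof-lower}. Unless $\rho\lesssim st^2$, in which case the MLE is rate-optimal, it exhibits an explicit mean at which the bound holds. Dividing the two rates gives the following refinement of Theorem~\ref{thm:subopt}.

\begin{corollary}[Order of the competitive ratio]\label{cor:ratio}
Let $p\in(1,2)$, suppose that the noise is moderate, and put $\kappa=(d/s)^{1/q}$. Then
\[
\Ratio\asymp s^{2/p-1}\wedge\frac{\kappa}{\sqrt{\log(\e\kappa)}} .
\]
Thus, along any sequence of such triples $(\sigma,p,d)$, we have $\Ratio\to\infty$ if and only if
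\[
(2-p)\log s\to\infty\qquad\text{and}\qquad(p-1)\log(d/s)\to\infty .
\]
\end{corollary}

\subsubsection{Overview of the proofs of Propositions~\ref{prop:upper} and~\ref{prop:lower}}

\paragraph{Idea for Proposition~\ref{prop:upper}:} The squared error of the MLE is at most a sum of concave quadratics, one in each coordinate of the error. The coordinates with $|Z_i|>2t$ contribute $O(st^2)$ in expectation, whatever the constraint. At every other coordinate the quadratic is positive only when the error is $O(t)$, and there it is dominated by a multiple of the $p$th power of the error, provided $p\le1$. Summing uses the constraint once. For $p>1$ we pass through the $\ell_1$ norm at the cost of a factor $d^{1/q}$, which is bounded when $p\le\underline p(d)$.

\paragraph{Idea for Proposition~\ref{prop:lower}:} The MLE shrinks all coordinates by the same rule, whose strength is set by a Lagrange multiplier. One strongly shrunk coordinate therefore certifies that the multiplier is large. If $m$ observations exceed a level $\tau$, the constraint forces one of them down to $m^{-1/p}$. This gives a multiplier of at least $\tau m^{1/q}-m^{1-2/p}$, which is enough to halve the entries of a suitable flat signal.

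\section{Discussion}\label{sec:discussion}

\subsection{Consequences for general radii and \texorpdfstring{$n$}{n} observations}

Suppose that $p>0$ and that we observe $n$ independent samples from $\mathsf N(\tstar,\nu^2I_d)$ with $\|\tstar\|_p\le r$. The sample mean is sufficient, and the MLE is its projection onto $r\Ball_p^d$. After rescaling, both risks equal $r^2$ times their values in model~\eqref{eq:model} with $\sigma=\nu/(r\sqrt n)$. Every statement about $\Ratio$ thus carries over, as in~\cite[Sections 3.1 and 3.2]{AJPU}.

\subsection{Connections with prior work}\label{sec:prior}

\paragraph{Optimality of the MLE:} The proof of Theorem~\ref{thm:opt} in~\cite{AJPU} handles moderate noise by three arguments. For $p\ge1$ it combines a localization bound and the Gaussian Poincar\'e inequality with an estimate from~\cite{GLMP} for the local Gaussian width of the $\ell_1$ ball. For $p\in(0,1)$ it develops a new width estimate by decomposing vectors into sparse blocks. For $p=0$ it uses a maximal inequality over supports. Inequality~\eqref{eq:key} below replaces all three. Its first step, keeping a negative quadratic term in the basic inequality, is the offset device of Liang, Rakhlin and Sridharan~\cite{LRS}. Splitting coordinates at a threshold is also familiar in the analysis of $\ell_p$-constrained least squares~\cite{RWY}. Truncating the noise, rather than bounding its largest entry, is what yields $\log(\e d/s)$ in place of $\log d$.

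\paragraph{Suboptimality of the MLE:} Prasadan and Neykov~\cite[Section 3.2.6]{PN}, building on Chatterjee~\cite{Cha}, proved suboptimality for fixed $p\in(1,2)$ and $\sigma$ of order $d^{-1/q}$. The argument closest to ours is that of~\cite{AJPU}. From it we take the flat sparse signals, the plan of first showing that the multiplier is large, and the deduction that signal coordinates are then halved. The simplification lies in the bound on the multiplier. In~\cite{AJPU} this is proved twice, for two ranges of $\sigma$. One proof uses a small-ball estimate for $\|Z\|_q$. The other selects a large set of coordinates by pigeonhole, and controls it through order statistics~\cite{GLSW} and the Poincar\'e and Paley--Zygmund inequalities. Selecting one coordinate requires only a binomial count, and covers both ranges. It also closes the gap between the bounds $1\wedge\sigma d^{1/q}\lesssim\Risk\lesssim1\wedge\sigma\sqrt q\,d^{1/q}$ of~\cite{AJPU}.

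More recently, Shang~\cite{Sha} obtained the order of the risk at an individual mean, for $1\le p<\infty$, whenever that order exceeds a multiple of $\sigma^2$. His method replaces the multiplier by the solution of a deterministic equation. This is finer information than the worst-case risk, but the constants depend on $p$ and non-convex balls are not covered, so it does not give Theorems~\ref{thm:opt} and~\ref{thm:subopt} in full.

\paragraph{Minimax rates over $\ell_p$ balls:} The rate $st^2$, the notion of effective sparsity, and the optimality of soft thresholding are classical; see~\cite{DJ} and~\cite[Chapter 11]{Joh}. We prove what we need so that the uniformity in $p$ can be checked directly. The two-point step in Proposition~\ref{prop:minimax} is the constrained risk inequality of Brown and Low~\cite{BL}. Averaging it over coordinates is in the spirit of Assouad's lemma and of the lower bounds for variable selection in~\cite{BNST}.

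\section{Proofs}\label{sec:proofs}

Write $\Delta=\mle-\tstar$. Expanding $\|Y-\mle\|_2^2\le\|Y-\tstar\|_2^2$ gives the basic inequality
\begin{equation}\label{eq:basic}
\|\Delta\|_2^2\le2\langle Z,\Delta\rangle .
\end{equation}
In particular $\|\Delta\|_2\le2\|Z\|_2$. For $p>0$, the Euclidean radius of $\Ball_p^d$ is $1\vee d^{1/2-1/p}$. Hence
\begin{equation}\label{eq:trivial}
\Risk\le4\sigma^2d\qquad\text{and}\qquad\Risk\le4\,(1\vee d^{1-2/p}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{sec:proof-opt}

Suppose that $p\ge2$, or that $p\in(0,2)$ and $\sigma\le d^{-1/p}$. With $a=\sigma\wedge d^{-1/p}$, the bounds~\eqref{eq:trivial} give $\Risk\le4da^2$, while Proposition~\ref{prop:minimax} with $s=d$ gives $\Mini\ge da^2/15$.

Suppose next that $p\in(0,2)$ and $\sigma^2\log(\e d)\ge1$. Then $\Risk\le4$, while Proposition~\ref{prop:minimax} with $s=a=1$ gives $\Mini\ge1/15$.

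In the remaining cases the noise is moderate and $p\le\underline p(d)$, so by~\eqref{eq:minimax-lower} it suffices to show that $\Risk\lesssim st^2$. For $p\le1$ this is Proposition~\ref{prop:upper}(i). For $1<p\le\underline p(d)$ we have $q\ge2+\log d$, and so $d^{1/q}\le\e$. Then $\rho\le td^{1/q}\le\e t\le\e st^2$ by~\eqref{eq:st}, and Proposition~\ref{prop:upper}(ii) applies. \qed

\subsection{Proof of Proposition~\ref{prop:minimax}}\label{sec:proof-minimax}

Let $T$ be an estimator with worst-case risk $V<\infty$, and write $\E_S$ for expectation under the mean $a\one_S$. Put $k=\lceil s/2\rceil$, so that $s/2\le k\le s$ and $d-k+1\ge d/2$.

Take a set $S$ of size $k-1$ and an index $j\notin S$, and let $S'=S\cup\{j\}$. The likelihood ratio $\Lambda=\exp\{(aY_j-a^2/2)/\sigma^2\}$ of $a\one_{S'}$ to $a\one_S$ satisfies $\E_S\Lambda^2=\e^{a^2/\sigma^2}\le\e d/s$. By the triangle inequality, $a\le\E_{S'}|T_j-a|+\E_S[\Lambda|T_j|]$. Squaring and applying Cauchy--Schwarz,
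\[
\frac{a^2}{2}\le\E_{S'}(T_j-a)^2+\frac{\e d}{s}\,\E_ST_j^2 .
\]
Both expectations are mean squared errors in coordinate $j$. Now average over all pairs $(S,j)$. Given $S'$, the index $j$ is uniform on $k$ coordinates. Given $S$, it is uniform on $d-k+1$ coordinates. Therefore
\[
\frac{a^2}{2}\le\frac Vk+\frac{\e d}{s}\cdot\frac{V}{d-k+1}\le\frac{(2+2\e)V}{s},
\]
and the claim follows because $4+4\e<15$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{sec:proof-upper}

Let $W=\sum_iZ_i^2\,\one\{|Z_i|>2t\}$. Since $\one\{|g|>2\sqrt L\}\le\e^{g^2/4-L}$ and $\E[g^2\e^{g^2/4}]=2^{3/2}$,
\begin{equation}\label{eq:tail}
\E W\le2^{3/2}\sigma^2d\,\e^{-L}\le2s\sigma^2\le2st^2 .
\end{equation}
Doubling~\eqref{eq:basic} and subtracting $\|\Delta\|_2^2$ gives
\[
\|\Delta\|_2^2\le\sum_{i=1}^d\big(4Z_i\Delta_i-\Delta_i^2\big).
\]
The $i$th term is always at most $4Z_i^2$. If $|Z_i|\le2t$, it is also at most $(8t)^2(u-u^2)$ with $u=|\Delta_i|/(8t)$. Since $u-u^2\le u\wedge1\le u^\alpha$, we obtain
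\begin{equation}\label{eq:key}
\|\Delta\|_2^2\le4W+(8t)^{2-\alpha}\sum_{i=1}^d|\Delta_i|^\alpha
\qquad\text{for every }\alpha\in[0,1].
\end{equation}

\medskip\noindent\emph{Assertion (i).} Every $\theta\in\Theta$ satisfies $\sum_i|\theta_i|^p\le st^p$, including when $p=0$. By subadditivity, $\sum_i|\Delta_i|^p\le2st^p$. Taking $\alpha=p$ in~\eqref{eq:key} gives $\Risk\le8st^2+128st^2$.

\medskip\noindent\emph{Assertion (ii).} We have $\|\Delta\|_p\le2$, so $\|\Delta\|_1\le2d^{1/q}$. Taking $\alpha=1$ in~\eqref{eq:key} and using $st^2=ts^{1/q}\le td^{1/q}$ gives
\[
\Risk\le8st^2+16\,td^{1/q}\le24\,\sigma d^{1/q}\sqrt L .
\]
Applying H\"older's inequality directly to~\eqref{eq:basic} gives instead
\[
\Risk\le4\E\|Z\|_q\le4\sigma d^{1/q}(\E|g|^q)^{1/q}\le4\sigma d^{1/q}\sqrt q .
\]
The last step follows from $\E g^{2j}=1\cdot3\cdots(2j-1)\le j^j$ with $j=\lceil q/2\rceil\le q$. Together with $\Risk\le4$, these bounds yield $\Risk\le24(1\wedge\rho)$.

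To bound $\Mini$, use soft thresholding, $T_i=\sign(Y_i)(|Y_i|-2t)_+$. If $|Z_i|>2t$, then $|T_i-\tstar_i|\le|Z_i|+2t\le2|Z_i|$. Otherwise $T_i$ lies between $0$ and $\tstar_i$, and $|T_i-\tstar_i|\le|\tstar_i|\wedge4t$. Hence
\[
\|T-\tstar\|_2^2\le4W+(4t)^{2-p}\sum_{i=1}^d|\tstar_i|^p\le4W+4st^2,
\]
and~\eqref{eq:tail} gives $\Mini\le12st^2$. \qed

\subsection{Proofs of Corollary~\ref{cor:ratio} and Theorem~\ref{thm:subopt}}\label{sec:proof-subopt}

For $p\in(1,2)$ and moderate noise, the three propositions give $\Ratio\asymp(1\wedge\rho)/(st^2)$. By~\eqref{eq:st},
\begin{equation}\label{eq:kappa}
\frac1{st^2}=s^{2/p-1}\qquad\text{and}\qquad\frac{\sigma d^{1/q}}{st^2}=\frac{\kappa}{\sqrt L}.
\end{equation}
Corollary~\ref{cor:ratio} follows, because $L/(q\wedge L)=1\vee(L/q)\asymp1+(L-1)/q=\log(\e\kappa)$.

\paragraph{Completing the proof of Theorem~\ref{thm:subopt}:} In both cases there is an $\varepsilon>0$ with $2/p-1\ge\varepsilon$ for large $d$. In case~(ii), the other hypotheses say that
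\begin{equation}\label{eq:hyp}
q\le2+\log d\qquad\text{and}\qquad\sigma\sqrt q\,d^{1/q}\to\infty .
\end{equation}
These imply $\sigma d^{1/p}\ge\sigma\sqrt q\,d^{1/q}\cdot d^{\varepsilon}/\sqrt q\to\infty$. So in both cases the noise is moderate for large $d$. Moreover $s\to\infty$, because $s^{-2}\le s^{-2/p}=\sigma^2L\le\sigma^2\log(\e d)\to0$. By Corollary~\ref{cor:ratio}, it remains to show that $\kappa\to\infty$.

In case~(i), $q$ is fixed and $\kappa^q=d/s=dt^p\ge d\sigma^p\to\infty$. In case~(ii), we have $q\le1+L+\log s\le L(2+\log s)$, so~\eqref{eq:kappa} gives
\[
\sigma\sqrt q\,d^{1/q}=\kappa\,s^{1-2/p}\sqrt{q/L}\le\kappa\,s^{-\varepsilon}\sqrt{2+\log s}.
\]
The left side diverges by~\eqref{eq:hyp}, and the factor multiplying $\kappa$ is bounded. Thus $\kappa\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:proof-lower}

Set
\[
\ell=q\wedge L,\qquad\tau=\sigma\sqrt\ell\le t,\qquad m=\frac{d\,\e^{-\ell}}{14},\qquad\mu=\frac{\tau m^{1/q}}2 .
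\]
Since $\ell\le q$ and $q>2$, we have $\mu\ge\rho/(2\e\sqrt{14})\ge\rho/21$. It therefore suffices to prove that $\Risk\ge(1\wedge\mu)/32$.

If $\mu\le2st^2$, this follows from $\Risk\ge\Mini$ and~\eqref{eq:minimax-lower}. So assume that $\mu>2st^2=2ts^{1/q}$. As $\tau\le t$, this forces $m^{1/q}>4s^{1/q}$. Consequently
\begin{equation}\label{eq:m}
m\ge16s\ge16\qquad\text{and}\qquad m^{1-2/p}\le s^{1-2/p}=st^2\le\mu .
\end{equation}

\paragraph{The signal:} Let $k$ be the least positive integer with $k^{1-2/p}\le\mu$. Then $k\le\lceil m\rceil\le d$ by~\eqref{eq:m}. If $k\ge2$, then $k^{1-2/p}\ge\frac12(k-1)^{1-2/p}>\mu/2$, because $-1<1-2/p<0$. Take $a=k^{-1/p}$ and $\tstar=a\one_{\{1,\dots,k\}}\in\Ball_p^d$. We have shown that
\begin{equation}\label{eq:k}
\tfrac12(1\wedge\mu)\le ka^2=a^{2-p}\le\mu .
\end{equation}

\paragraph{The noise:} Let $N$ be the number of indices $j$ with $Z_j\ge\tau$. Integrating the normal density over $[\sqrt\ell,\sqrt\ell+1]$ gives $\P\{g\ge\sqrt\ell\}\ge\e^{-\ell-1}/\sqrt{2\pi}\ge\e^{-\ell}/7$. So $N$ is binomial with $\E N\ge2m\ge32$, and Chebyshev's inequality gives
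\begin{equation}\label{eq:count}
\P\{N<m\}\le4/\E N\le1/4 .
\end{equation}

\paragraph{The multiplier:} The function $x\mapsto\|x\|_p^p$ is convex and continuously differentiable, and the origin is strictly feasible. Hence there is a Lagrange multiplier $\lambda=\lambda(Y)\ge0$ such that
\[
Y_i=f(\mle_i)\quad\text{for all }i,\qquad\text{where}\quad f(x)=x+\lambda\sign(x)|x|^{p-1}.
\]
The function $f$ is strictly increasing. Suppose that $N\ge m$. Since $\tstar$ has nonnegative entries, at least $m$ indices satisfy $Y_j\ge\tau$. Since $\|\mle\|_p\le1$, one of them satisfies $\mle_j\le m^{-1/p}$. For this index,
\[
\tau\le Y_j\le f(m^{-1/p})=m^{-1/p}+\lambda m^{-1/q}.
\]
Multiplying by $m^{1/q}$ and using~\eqref{eq:m} and~\eqref{eq:k}, we get $\lambda\ge2\mu-m^{1-2/p}\ge\mu\ge a^{2-p}$.

\paragraph{Completing the proof:} On the event $\{N\ge m\}$, it follows that $f(a/2)\ge a/2+a^{2-p}(a/2)^{p-1}\ge a$. If in addition $i\le k$ and $Z_i\le0$, then $f(\mle_i)=Y_i\le a$, and so $\mle_i\le a/2$. By~\eqref{eq:count}, for each $i\le k$ these two events hold together with probability at least $\frac12-\frac14$. Therefore, by~\eqref{eq:k},
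\[
\E\|\mle-\tstar\|_2^2\ge k\cdot\frac14\cdot\frac{a^2}4\ge\frac{1\wedge\mu}{32},
\]
which is the required bound. \qed

\end{document}
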